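# Sharp Noise Amplification in Multi-Channel $p$-Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

$p$-Laplacian based graph neural networks propagate features by weighted averaging, with the aim of solving a $p$-Laplacian regularization problem. We ask how far the solution can move when the features are perturbed. With one channel, or with $p=2$, the solution map is known to be nonexpansive in every $\ell^q$ norm. We show that two channels produce polynomial amplification for every $p\ne2$. On regular graphs with $N$ nodes, the worst-case Lipschitz constant in $\ell^\infty$ and in $\ell^1$ is

$$\Theta(N^{\tau}),\qquad \tau=\frac12-\frac{\sqrt{p-1}}{p},$$

and the two-dimensional periodic grid attains this order. We find the exact order for every pair of input and output norms. In particular, the $\ell^q$ constant stays bounded if and only if $(1-2/p)^2+(1-2/q)^2\le1$. The effect persists for bounded features and finite perturbations: for every $\eta<\tau$, noise of size $O(N^{-\eta})$ per node can move an output by a constant.

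## 1. Introduction

This paper studies how $p$-Laplacian smoothing on graphs responds to noise in the node features. The $^p$GNN of Fu, Zhao and Bian (2022), which builds on Zhou and Schölkopf (2005), takes its message passing from a variational problem. The output should stay near the input, and each edge pays the $p$-th power of the Euclidean length of the variation across it. This length is taken over all channels at once. Each edge therefore has a single nonnegative aggregation weight, and after degree normalization every update is a convex combination. Fu et al. use these weights to interpret the model and report robustness to noisy edges. They also give a risk bound on regular graphs that involves the average size of the feature noise.

One might expect that a layer built from averages cannot enlarge noise. If every input moves by at most $\varepsilon$, does every output move by $O(\varepsilon)$? If a few nodes are corrupted, is the total damage comparable to the total corruption?

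For one channel both answers are yes (Bénilan and Crandall, 1991; Mugnolo, 2013), and for $p=2$ the channels decouple. For coupled channels, the only earlier general bound we know comes from the Euclidean nonexpansiveness of proximal maps (Moreau, 1965), and it loses a factor $\sqrt N$. The theory of linear elliptic systems suggests which $\ell^q$ norms contract (Cialdea and Maz'ya, 2006). It does not say whether the loss in the other norms is a constant or grows with the graph.

We determine that loss. Our contributions are the following.

(1) **Exact orders.** For all $p\ne2$ and all $1\le r,s\le\infty$, we find the worst-case $\ell^r\to\ell^s$ Lipschitz constant on regular graphs, up to a factor independent of $N$.

(2) **Extremality of the pixel grid.** The unweighted two-dimensional torus attains all these orders. At $p=1$, channel-coupled total variation denoising of an $N$-pixel color image has sup-norm Lipschitz constant $\Theta(\sqrt N)$. For a gray image the constant is $1$.

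(3) **Finite adversarial perturbations.** On graphs of degree at most six, nearly the same amplification occurs with bounded features and comparable aggregation weights.

(4) **A circuit construction.** We show that perturbations behave like voltages in a passive alternating-current network. We then build a planar voltage amplifier whose current consumption is optimal up to a constant.

Related work, further discussion and all proofs are in the Appendix.

## 2. Preliminaries and Background

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be an undirected weighted graph with $N$ nodes, no loops, and degrees $D_a=\sum_bW_{ab}>0$. It is *regular* if all $D_a$ are equal. The unweighted $4$-regular grid on $(\mathbb Z/L\mathbb Z)^2$, $L\ge3$, is denoted by $\mathbb T_L$. A signal $X\in\mathbb R^{N\times c}$ has $c$ channels and rows $X_a$. With $|\cdot|$ the Euclidean norm, put

$$\|X\|_q=\Big(\sum_a|X_a|^q\Big)^{1/q},\qquad \|X\|_{q,D}=\Big(\sum_aD_a|X_a|^q\Big)^{1/q}.$$

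For $q=\infty$, both mean $\max_a|X_a|$. When $c=2$ we identify $\mathbb R^2$ with $\mathbb C$. The inner product $\langle\cdot,\cdot\rangle$ is always the real one.

**$p$-Laplacian Regularization.** For $1\le p<\infty$ and $\mu>0$, the problem of Fu et al. has the unique solution

$$R(X)=\arg\min_F\ \sum_{ab\in\mathcal E}W_{ab}^{p/2}\left|\frac{F_a}{\sqrt{D_a}}-\frac{F_b}{\sqrt{D_b}}\right|^p+\mu\sum_a|F_a-X_a|^2. \tag{1}$$

We use the normalized variables $x=D^{-1/2}X$ and $u=D^{-1/2}F$, and write $T(x)=D^{-1/2}R(D^{1/2}x)$. Let $\kappa=2\mu/p$ and $\phi_p(z)=|z|^{p-2}z$. At the origin, $\phi_p(0)=0$ for $p>1$, and $\phi_1(0)$ is the closed unit ball. By convexity, $u=T(x)$ if and only if

$$x_a=u_a+\frac1{\kappa D_a}\sum_bW_{ab}^{p/2}\sigma_{ab}\quad\text{for some }\ \sigma_{ab}=-\sigma_{ba}\in\phi_p(u_a-u_b). \tag{2}$$

In particular, we may choose any output $u$ and read off an input from (2).

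**$p$-Laplacian Message Passing.** In these variables the update of Fu et al. is

$$u_a\leftarrow\frac{\sum_bM_{ab}u_b+\kappa D_ax_a}{\sum_bM_{ab}+\kappa D_a},\qquad M_{ab}=W_{ab}^{p/2}|u_a-u_b|^{p-2}. \tag{3}$$

A signal with no vanishing edge difference is a fixed point of (3) exactly when it equals $T(x)$.

**Problem Formulation.** For $1\le r,s\le\infty$ we study

$$\operatorname{Lip}_{r\to s}(\mathcal G)=\sup_{X\ne X'}\frac{\|R(X)-R(X')\|_s}{\|X-X'\|_r}.$$

On a regular graph, $R$ may be replaced by $T$ in this definition.

**Definition 1 (Angle and Exponent).** Define $\theta_p\in[0,\pi/2]$ and $\tau$ by

$$\sin\theta_p=\Big|1-\frac2p\Big|,\qquad\cos\theta_p=\frac{2\sqrt{p-1}}p,\qquad \tau=\sin^2\frac{\theta_p}2=\frac12-\frac{\sqrt{p-1}}p .$$

## 3. Sensitivity of $p$-Laplacian Regularization

We first identify the norms in which noise cannot grow, and then measure its growth in the others.

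### 3.1 The Nonexpansive Range

**Theorem 1 (Nonexpansive Range).** *Suppose that $\tau\le1/q\le1-\tau$, or equivalently that*

$$(1-2/p)^2+(1-2/q)^2\le1. \tag{4}$$

*Then $\|T(x)-T(x')\|_{q,D}\le\|x-x'\|_{q,D}$ for every weighted graph, every $c$ and every $\mu>0$. If $c=1$, this holds for all $1\le q\le\infty$.*

The proof is in Appendix D.1. The scalar case is classical. The vector case is a nonlinear graph counterpart of the criterion of Cialdea and Maz'ya (2006), and it follows from a known angle inequality. Our main results are the lower bounds that come next.

### 3.2 Sharp Amplification and Adversarial Perturbations

**Theorem 2 (Sharp Amplification).** *Let $p\ne2$, $c\ge2$, $\mu>0$ and $1\le r,s\le\infty$, and set*

$$\gamma=\max\Big\{0,\ \ \frac1s-\frac1r,\ \ \tau-\frac1r,\ \ \frac1s-1+\tau\Big\}.$$

*Every regular weighted graph with $N$ nodes satisfies $\operatorname{Lip}_{r\to s}(\mathcal G)\le N^\gamma$. Conversely, there is $C=C(p,\mu)$ such that for every $L\ge3$,*

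$$\operatorname{Lip}_{r\to s}(\mathbb T_L)\ge N^\gamma/C,\qquad N=L^2 .$$

The proof is in Appendix D.2. For $r=s=q$ the exponent is

$$\Big(\Big|\frac1q-\frac12\Big|-\frac{\sqrt{p-1}}p\Big)_+ .$$

So the worst-case constant equals $1$ under (4) and grows polynomially otherwise. Table 1 lists the values of $p$ used in the main experiments of Fu et al. The exponent is small near $p=2$. It is largest at $p=1$, the value that performs best on most of their heterophilic benchmarks.

*Table 1. Worst-case behavior with at least two channels. Decimals are rounded.*

| $p$ | Nonexpansive range of $q$ | Amplification in $\ell^1$ and $\ell^\infty$ |
|---|---|---|
| $1$ | $\{2\}$ | $N^{1/2}$ |
| $1.5$ | $[1.029,\ 34.97]$ | $N^{0.0286}$ |
| $2$ | $[1,\infty]$ | $1$ |
| $2.5$ | $[1.010,\ 98.99]$ | $N^{0.0101}$ |

The examples on the torus use large features and very small perturbations. On other graphs neither is needed.

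**Theorem 3 (Finite Perturbations of Bounded Features).** *Let $p\ne2$, $c\ge2$, $\mu>0$ and $0<\eta<\tau$. There is $B=B(p,\mu,\eta)$ such that, for arbitrarily large $N$, some connected unweighted graph with $N$ nodes and maximum degree at most six carries signals $X,X'$ with*

$$\|X\|_\infty,\|X'\|_\infty\le B,\qquad\|X-X'\|_\infty\le BN^{-\eta},\qquad\|R(X)-R(X')\|_\infty\ge 1/B .$$

*For both outputs, every normalized edge difference $|u_a-u_b|$ lies in $[1/B,B]$.*

The proof is in Appendix D.3. By Theorem 1 with $q=1/\tau$, the conclusion is false for $\eta>\tau$.

**Remark 1 (Aggregation weights and influence).** Both outputs in Theorem 3 are fixed points of (3), with all weights $M_{ab}$ on edges bounded above and away from zero. If the weights are frozen, the fixed point is a stochastic matrix applied to $x$, which cannot amplify in $\ell^\infty$. The amplification therefore comes from the dependence of the weights on the input.

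**Remark 2 (Channelwise penalties).** Suppose the edge penalty $|z|^p$ is replaced by $\sum_{l=1}^c|z_l|^p$. The channels then decouple, and Theorem 1 bounds the $\ell^q$ constant on regular graphs by $c^{|1/2-1/q|}$, whatever $N$ is.

## 4. Circuit Views of $p$-Laplacian Regularization

Throughout this section $c=2$ and $p\neq2$. A perturbation of (2) passes through an edge by way of the matrix

$$A(z)=D\phi_p(z)=|z|^{p-2}\big(I+(p-2)\hat z\hat z^\top\big),\qquad\hat z=z/|z| .$$

The length of $z$ sets the size of $A(z)$. By choosing the direction of $z$, we can make $A(z)$ turn a given vector through any angle smaller than $\theta_p$ (Lemma 1). The edge thus acts as a tunable complex admittance.

**Definition 2 (Circuit).** A *circuit* on a graph consists of voltages $v_a\in\mathbb C$ and currents $J_{ab}=-J_{ba}\in\mathbb C$ such that, on every edge,

$$\langle J_{ab},v_a-v_b\rangle\ge\cos\theta_p\,|J_{ab}|\,|v_a-v_b| .$$

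Node $a$ *supplies* $(\operatorname{div}J)_a=\sum_bJ_{ab}$ and *receives* the negative of this amount.

An edge with no current, or with no voltage drop, always satisfies the condition.

**A Voltage Amplifier.** A *ring* of width $n$ and amplitude $\rho$ is a set of $n$ nodes with voltages $\rho\omega$, where the *phases* $\omega$ are equally spaced on the unit circle. A *layer* joins an inner ring $(n,\rho)$ to an outer ring $(n',\rho')$ by $2n$ edges, called links.

**Proposition 1 (Two Layers).** *Let $\delta=\pi/(2n)<\beta\le\theta_p/2$ and $P>0$. Each layer below carries a circuit in which the inner node of phase $\omega$ receives $(P/n)\omega$ and the outer node of phase $\omega'$ supplies $(P'/n')\omega'$.*

1. *In a **gain layer**, $n'=n$, the phase $\omega$ is linked to $\omega e^{\pm2i\delta}$, and*
$$\frac{\rho'}\rho=\frac{\cos(\beta+\delta)}{\cos(\beta-\delta)},\qquad\frac{P'}P=\frac{\sin(\beta+\delta)}{\sin(\beta-\delta)}. \tag{5}$$
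*The inward current on these links is $\zeta\omega e^{\pm i(\pi/2+\delta-\beta)}$, where $\zeta=P/(2n\sin(\beta-\delta))$. It makes the angle $2\beta$ with the voltage drop.*

2. *In a **split layer**, $n'=2n$, the phase $\omega$ is linked to $\omega e^{\pm i\delta}$, and*
$$\frac{\rho'}\rho=\frac{\sin(\beta+\delta)}{\sin\beta},\qquad\frac{P'}P=\frac1{\cos\delta}. \tag{6}$$

The proof is in Appendix D.4. Informally, (5) explains the exponent. A long chain of gain layers with small $\delta$ produces voltage $1$ at its center from voltage $\rho$ on its last ring, and draws a total current of about $\rho^{-\cot^2\beta}$ there. By (2), noise of size $\rho$ on $N$ nodes can supply a current of about $N\rho$. The two quantities balance at $\rho=N^{-\sin^2\beta}$, which is $N^{-\tau}$ when $\beta=\theta_p/2$. Split layers let $\delta$ decrease along the chain, so that the accumulated error stays bounded.

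**From Circuits to Features.** Call $(h,v)$ a *response pair* if it lies in the closure of

$$\big\{t^{-1}\big(x'-x,\ T(x')-T(x)\big):\ t>0,\ \ x,x'\in\mathbb C^{\mathcal V}\big\}.$$

Let $\Gamma_m$ be the grid graph on $\{-m,\dots,m\}^2$.

**Proposition 2 (Realization on the Torus).** *Let $L\ge8m+8$, and identify $a\in\Gamma_m$ with $4a\in\mathbb T_L$. There is a linear extension $v\mapsto\tilde v$ from $\Gamma_m$ to $\mathbb T_L$, with $\|\tilde v\|_\infty\le\|v\|_\infty$ and $\|\tilde v\|_1\le11\|v\|_1$, such that for every circuit $(v,J)$ on $\Gamma_m$,*

$$\Big(\tilde v+\frac{\operatorname{div}J}{4\kappa},\ \tilde v\Big)$$

*is a response pair on $\mathbb T_L$. Here $\operatorname{div}J$ is extended by zero.*

The proof is in Appendix D.5. The features alone create the wires, insulators and admittances of the circuit, and the graph is never modified.

## 5. Conclusion

We have determined how much $p$-Laplacian regularization can amplify feature noise on regular graphs. Coupling the channels leaves the $\ell^q$ norms in (4) nonexpansive and allows polynomial growth in all the others. The pixel grid is a worst case.

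The results are worst-case statements about the exact minimizer (1). They do not describe random noise, or the iteration (3) stopped after a few steps.

# Appendix

## A. Related Work

**Graph Regularization and Stability.** At $p=1$, the coupled penalty in (1) also appears in the network lasso (Hallac et al., 2015), in elastic GNNs (Liu et al., 2021), and among vectorial total variation models (Duran et al., 2015). Gama et al. (2020) study the stability of networks of linear graph filters under changes to the graph. For scalar signals, contraction in all $\ell^q$ norms belongs to the theory of completely accretive operators (Bénilan and Crandall, 1991). Mugnolo (2013) proves it for the graph $p$-heat flow.

**Elliptic Systems.** The closest earlier result is due to Cialdea and Maz'ya (2006). They consider $\sum_h\partial_h(\mathscr A^h\partial_h)$ with real symmetric positive matrices $\mathscr A^h$. They show that it is $L^q$-dissipative exactly when the extreme eigenvalues of each matrix satisfy

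$$(1/2-1/q)^2(\lambda_{\min}+\lambda_{\max})^2\le\lambda_{\min}\lambda_{\max}$$

almost everywhere. The eigenvalues $1$ and $p-1$ give (4). For complex scalars, Lemma 1(a) below is the inequality of Liskevich and Perelmuter (1995).

Unbounded solutions of elliptic systems go back to De Giorgi (1968). Frehse (2008) and Mooney (2018) construct singular complex-valued solutions, and our rotating voltages are similar in spirit to Mooney's spirals. Those works choose the coefficients of a linear equation. Here the nonlinear equation and the grid are fixed, and we obtain the exact dependence on $N$ for each $p$.

**Electrical Networks.** Passive networks can have voltage gain above one (Epstein, 1951), and our gain layer is wired like a section of a polyphase filter (Gingell, 1973). Muranova and Woess (2022) develop potential theory for complex admittances. What we add is the optimal relation between gain and current for a given angle, and its realization inside (1).

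## B. Discussions and Future Work

**Finite depth.** Lipschitz constants are lower semicontinuous under pointwise limits. Any solver that converges to $R(X)$ for all $X$ therefore inherits the lower bound of Theorem 2 as its depth grows. We do not know the sharp dependence on depth.

**Bounded features on the grid.** Theorem 3 uses graphs of exponential growth. We do not know whether such examples exist on $\mathbb T_L$, or at the endpoint $\eta=\tau$.

## C. An Additional Lemma

**Lemma 1 (Turning Angle).**

*(a) If $\sigma\in\phi_p(z)$ and $\sigma'\in\phi_p(z')$, then $\langle\sigma-\sigma',z-z'\rangle\ge\cos\theta_p\,|\sigma-\sigma'|\,|z-z'|$.*

*(b) Let $p\ne2$. If $d,J\in\mathbb C\setminus\{0\}$ make an angle smaller than $\theta_p$, then $A(z)d=J$ for some $z\ne0$.*

*Proof.* The matrix $H=I+(p-2)\hat z\hat z^\top$ satisfies $H^2-pH+(p-1)I=0$. Hence

$$p\langle Hd,d\rangle=|Hd|^2+(p-1)|d|^2\ge2\sqrt{p-1}\,|Hd|\,|d|. \tag{7}$$

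(a) For $p=1$ this is the monotonicity of a subdifferential. For $p>1$, the map $\phi_p$ is absolutely continuous on segments. With $d=z-z'$ we have $\sigma-\sigma'=\int_0^1A(z'+td)d\,dt$. Apply (7) under the integral, and then the triangle inequality.

(b) Suppose $p>1$, and rotate $\hat z$ from the direction of $d$ to a perpendicular direction. The ratio $|Hd|/|d|$ moves continuously from $p-1$ to $1$. Where it equals $\sqrt{p-1}$, equality holds in (7), so the angle between $Hd$ and $d$ is $\theta_p$. At the end the angle is $0$. Thus every angle in $[0,\theta_p)$ occurs with $Hd\ne0$. This is also true for $p=1$, where $H$ is the projection onto an arbitrary line.

Reflecting $\hat z$ in $\mathbb Rd$ reverses the orientation of the angle, so $Hd$ can be made a positive multiple of $J$. Since $p\ne2$, the choice of $|z|$ adjusts the length. ∎

## D. Proof of Theorems

The proofs of Propositions 1 and 2 come last and do not use the theorems. For the lower bounds it suffices to take $c=2$, because appending zero channels preserves (2).

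### D.1 Proof of Theorem 1

Let $1<q<\infty$. Subtract two instances of (2), and write $h=x-x'$, $v=T(x)-T(x')$ and $J=\sigma-\sigma'$. Pairing with $D_a\phi_q(v_a)$ and summing gives

$$\sum_aD_a\langle h_a,\phi_q(v_a)\rangle=\|v\|_{q,D}^q+\frac1\kappa\sum_{ab\in\mathcal E}W_{ab}^{p/2}\big\langle J_{ab},\phi_q(v_a)-\phi_q(v_b)\big\rangle .$$

An edge term vanishes if $v_a=v_b$ or $J_{ab}=0$. Otherwise, by Lemma 1(a), its two vectors make angles of at most $\theta_p$ and $\theta_q$ with $v_a-v_b$. Condition (4) says that $\theta_p+\theta_q\le\pi/2$, so the term is nonnegative. If $c=1$, both factors have the sign of $v_a-v_b$, and (4) is not needed.

Hölder's inequality now gives $\|v\|_{q,D}^q\le\|h\|_{q,D}\|v\|_{q,D}^{q-1}$. The endpoints $q=1,\infty$ arise only when $p=2$ or $c=1$, and they follow by taking limits in $q$. ∎

### D.2 Proof of Theorem 2

Here $C$ denotes positive constants that depend only on $p$ and $\mu$.

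**Upper bound.** Let $t=1/q\in[\tau,1-\tau]$. Theorem 1 and the comparison of $\ell^q$ norms bound $\operatorname{Lip}_{r\to s}$ by $N$ to the power

$$(t-1/r)_++(1/s-t)_+=\max\{0,\ 1/s-1/r,\ t-1/r,\ 1/s-t\}.$$

Take $t$ to be the point of $[\tau,1-\tau]$ nearest to $(1/r+1/s)/2$. The power is then at most $\gamma$.

**Reduction of the lower bound.** On a regular graph, adding one vector to all inputs adds it to all outputs. Hence $\operatorname{Lip}_{r\to s}\ge N^{1/s-1/r}$. This gives the second term of $\gamma$. It also settles any bounded range of $L$, so we assume that $L$ is large.

Proposition 2, with $J=0$ and $v$ the indicator of one node, gives $\operatorname{Lip}_{r\to s}\ge1/11$. This is the first term.

For the other two terms we will prove

$$\operatorname{Lip}_{\infty\to\infty}(\mathbb T_L)\ge N^\tau/C. \tag{8}$$

Since $\operatorname{Lip}_{\infty\to\infty}\le N^{1/r}\operatorname{Lip}_{r\to s}$, this gives the third term.

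The proximal map $R$ is the gradient of a convex function (Moreau, 1965). Its mollifications therefore have symmetric Jacobians. They have no larger Lipschitz constants than $R$, and they converge to $R$. Transposing the Jacobians shows that $\operatorname{Lip}_{r\to s}=\operatorname{Lip}_{s'\to r'}$, where the primes denote conjugate exponents. So the third term implies the fourth, and only (8) remains.

**Step 1: a chain of rings.** Put $\beta=\theta_p/2$ and $\nu=\cot^2\beta=1/\tau-1$. Fix an integer $n_0\ge\pi/\beta$. Start from a ring of width $n_0$, with $\rho_0=1$ and $P_0=4\kappa n_0$. For $n=n_0,2n_0,4n_0,\dots$ in turn, attach $n^2$ gain layers and then one split layer, always taking the previous $P'$ as the next $P$. Let $n_k,\rho_k,P_k$ be the parameters of ring $k$. Each intermediate node passes on exactly the current that it receives.

The logarithms of the ratios in (5) are odd functions of $\delta$, smooth for $|\delta|\le\beta/2$. In a gain layer, therefore,

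$$\log\frac{\rho'}\rho=-2\delta\tan\beta+O(\delta^3),\qquad\log\frac{P'}P=2\delta\cot\beta+O(\delta^3).$$

Thus $\log(P\rho^\nu)$ changes by $O(n^{-3})$ in a gain layer. By (6) it changes by $O(1/n)$ in a split layer. The total change at width $n$ is $O(1/n)$, which is summable over the widths.

Each gain layer multiplies $\rho$ by at most $e^{-1/(Cn)}$, and the product of the factors $\rho'/\rho$ over all split layers is finite. A ring of width $n>n_0$ comes after $(n/2)^2$ gain layers of width $n/2$. We conclude that

$$P_k\le C\rho_k^{-\nu},\qquad\rho_k\le Ce^{-n_k/C},\qquad\rho_{k+1}\ge\rho_k/C. \tag{9}$$

Let $m=\lfloor L/8\rfloor-1$, and stop at the first $K$ with $\rho_K\le m^{-2\tau}$. Then $K\ge1$ and $\rho_K\ge m^{-2\tau}/C$. By (9),

$$n_K\le C\log m,\qquad P_K\le Cm^{2-2\tau}. \tag{10}$$

**Step 2: drawing the chain in $\Gamma_m$.** We use the following routing rule. Let $s_0<\dots<s_{M-1}$ and $t_0<\dots<t_{M-1}$ be integers with $s_l\le t_l$. Join $(s_l,y)$ to $(t_l,y+M+1)$ by going up to row $y+M-l$, right to column $t_l$, and up again. These paths are disjoint. Indeed, for $l'>l$, the first two segments of path $l'$ lie below row $y+M-l$ and to the right of column $s_l$. Its last segment lies to the right of column $t_l$.

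Set $\ell_0=2n_0$ and $\ell_{k+1}=\ell_k+2n_k+1$, so that $2n_k\le\ell_k\le Cn_k^3$. Place ring $k$ on the boundary of the square $[-\ell_k,\ell_k]^2$, and number its nodes $0,\dots,n_k-1$ in counterclockwise order of phase. Node $j\ge1$ gets the two points of the top side in columns $2j$ and $2j+1$. Node $0$ gets the rest of the boundary. That set is connected and contains the top points in columns $0$, $1$ and $2n_k$.

Give the numbers $2j$ and $2j+1$ to the outward links of node $j$ with signs $-$ and $+$. Number the next ring so that link $0$ ends at node $0$. Using the rule, route link $l$ from column $l$ of row $\ell_k$ to row $\ell_{k+1}$. It ends in column $l+1$ in a gain layer and in column $2l$ in a split layer. These columns belong to nodes $\lceil l/2\rceil \bmod n_k$ and $l$ respectively, as the layers require. Since $\ell_{k+1}>4n_k$, the interiors of the paths lie strictly between the two squares. Assign each interior to the outer node of its link, and let the first edge of the path represent the link.

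Next we enlarge the nodes of ring $K$. Put $w=\lfloor m/n_K\rfloor$ and $\ell=\ell_K+n_K+1$. For large $m$, (10) gives $w\ge2$ and $\ell\le m/2$. Route $(2j,\ell_K)$ to $(wj,\ell)$. Give node $j$ this path together with the rectangle $[wj,wj+w-1]\times[\ell,m]$.

The nodes of the chain are now disjoint connected sets $U_{k,j}\subset\Gamma_m$, with

$$U_{k,j}\subset[-\ell_k,\ell_k]^2\quad(k<K),\qquad|U_{K,j}|\ge m^2/(4n_K).$$

Let $v$ equal the voltage of the node on each set, and $0$ elsewhere. Put the link currents on the representing edges. Inside each set the voltage is constant, so any currents are allowed there. Currents on a spanning tree can distribute the total divergence of the set in any way we like. We choose them as follows.

- For $k=0$, the whole divergence $-4\kappa\omega$ sits at one *marked* point of the set.
- For $0<k<K$, the divergence is zero everywhere.
- For $k=K$, the divergence is uniform on the set, and so has modulus at most $4P_K/m^2$.

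All other edges carry no current. This is a circuit on $\Gamma_m$.

**Step 3: removing the input near the center.** By Proposition 2, $(h,\tilde v)$ is a response pair, where $h=\tilde v+\operatorname{div}J/(4\kappa)$. Write $\tilde v=f+g$, where $f$ extends the part of $v$ on the rings $k<K$ and $g$ extends the part on ring $K$. There are at most $n^2+1$ rings of width $n$, so (9) gives

$$\|f\|_1\le11\sum_{k<K}(2\ell_k+1)^2\rho_k\le C\sum_{n\ge1}n^8e^{-n/C}\le C,\qquad\|g\|_\infty\le m^{-2\tau}.$$

At the $n_0$ marked points we have $|f|=1$ and $h=0$. Let $h^0$ be $f$ with these $n_0$ values replaced by zero, and put $h^1=h-h^0$. Then, by (10),

$$\|h^0\|_2^2=\|f\|_2^2-n_0,\qquad\|h^1\|_\infty\le\|g\|_\infty+\frac{P_K}{\kappa m^2}\le Cm^{-2\tau}.$$

In each difference quotient approximating $(h,\tilde v)$, insert the intermediate input $x+th^1$. Bound the step from $x$ to $x+th^1$ by $\operatorname{Lip}_{\infty\to\infty}$. Bound the step from $x+th^1$ to $x'$ by Theorem 1 with $q=2$. Passing to a subsequence yields $\tilde v=v^0+v^1$ with

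$$\|v^0\|_2\le\|h^0\|_2,\qquad\|v^1\|_\infty\le\operatorname{Lip}_{\infty\to\infty}\|h^1\|_\infty .$$

Since $f-v^0=v^1-g$, we obtain

$$\frac{n_0}2\le\frac{\|f\|_2^2-\|v^0\|_2^2}2\le\langle f,f-v^0\rangle\le\|f\|_1\|v^1-g\|_\infty\le Cm^{-2\tau}\big(\operatorname{Lip}_{\infty\to\infty}+1\big).$$

As $\operatorname{Lip}_{\infty\to\infty}\ge1$ and $m^2\ge N/C$, this proves (8). ∎

### D.3 Proof of Theorem 3

We keep the admittances bounded by letting the chain branch. Constants may now depend on $p,\mu,\eta$, but not on the depth $K$. We may assume that $\eta>\tau/2$.

**Parameters.** Choose $0<\beta<\theta_p/2$ with $\sin^2\beta>\eta$. For $\delta=\pi/(2n)<\beta$, put

$$\rho=\frac{\cos(\beta+\delta)}{\cos(\beta-\delta)},\qquad\Lambda=\frac{\sin(\beta+\delta)}{\rho\,\sin(\beta-\delta)}.$$

As $n\to\infty$, we have $\Lambda\to1$ and $\log\Lambda/\log(1/\rho)\to1/\sin^2\beta$. We can therefore fix $n$ and a number $\Lambda_+$ with

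$$1<1/\rho<\Lambda<\Lambda_+<\min\{2,\rho^{-1/\eta}\}. \tag{11}$$

**The graph and the output.** Take a rooted tree of depth $K$ in which each vertex at depth $k<K$ has $g_k\in\{1,2\}$ children. Replace each vertex at depth $k$ by a ring of width $n$, with voltages $v_a=\rho^k\omega$. Replace each tree edge by a gain layer, and subdivide each link by a midpoint. The resulting graph is connected and has maximum degree at most six.

By Lemma 1(b) and Proposition 1, there is $z_+\neq0$ with

$$\tfrac12A(z_+)(\rho e^{2i\delta}-1)=e^{i(\pi/2+\delta-\beta)}.$$

Let $z_-=\overline{z_+}$, and set $u=0$ on all rings. Consider a link with sign $\pm$, midpoint $y$, outer end $b$, and inner end $a$ of depth $k$ and phase $\omega$. Set

$$u_y=\lambda_k^{1/(p-2)}\omega z_\pm,\qquad A_y=A(u_y).$$

The numbers $\lambda_k>0$ and $g_k$ are chosen below. Since $A(Oz)=OA(z)O^\top$ for orthogonal $O$,

$$J_y:=\tfrac12A_y(v_b-v_a)=\lambda_k\rho^k\omega e^{\pm i(\pi/2+\delta-\beta)}.$$

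**The linearized equation.** No edge difference of $u$ vanishes. Near $u$, the right side of (2) is therefore a smooth map $\Psi$, and $T\circ\Psi$ is the identity. Extend $v$ to the midpoints by

$$v_y=(A_y+\kappa I)^{-1}A_y\bar v,\qquad\bar v=(v_a+v_b)/2,$$

and let $h=D\Psi(u)v$. Then $A_y(v_y-\bar v)=-\kappa v_y$. This gives $h_y=0$, and also

$$A_y(v_a-v_y)=-J_y+\kappa v_y,\qquad A_y(v_b-v_y)=J_y+\kappa v_y .$$

Now let $a$ be any ring node, of depth $k$ and phase $\omega$. Its links come in pairs that are mirror images in the line $\mathbb R\omega$. Hence $\sum_{y\sim a}v_y$ is a real multiple of $\omega$. Summing the currents as in Proposition 1 gives

$$\kappa D_ah_a=2\rho^k\sin(\beta-\delta)\,\big(\Lambda\lambda_{k-1}-g_k\lambda_k+E_k\big)\,\omega, \tag{12}$$

where

$$E_k=\frac{\kappa}{2\rho^k\sin(\beta-\delta)}\sum_{y\sim a}\langle v_a+v_y,\omega\rangle .$$

Here $\lambda_{-1}=0$, and the term $g_k\lambda_k$ is absent when $k=K$. By rotational symmetry, $E_k$ is the same at all ring nodes of depth $k$. For $k<K$ it depends only on $\lambda_{k-1},g_k,\lambda_k$, and it is continuous in $\lambda_k$.

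The symmetric matrix $(A_y+\kappa I)^{-1}A_y$ has its spectrum in $[0,1]$, so $|v_y-\bar v/2|\le|\bar v|/2$. For $y\sim a$ we also have $|\bar v|\le\rho^{k-1}$, and $\langle\bar v,\omega\rangle\ge0$ because $2\delta<\pi/2$. Therefore

$$1-\frac1{2\rho}\le\frac{\langle v_a+v_y,\omega\rangle}{\rho^k}\le1+\frac1\rho .$$

Since $\rho>1/2$, there are constants with $0<E_-\le E_k\le E_+$ for all choices of the $\lambda_k$ and $g_k$.

**Choosing the branching.** Put $\lambda_*=E_+/(\Lambda_+-\Lambda)$. For $k=0,\dots,K-1$ in turn, let $g_k=2$ if $\lambda_{k-1}\ge2\lambda_*$, and let $g_k=1$ otherwise. By the intermediate value theorem, choose $\lambda_k>0$ with

$$g_k\lambda_k=\Lambda\lambda_{k-1}+E_k .$$

If $g_k=1$, then $\lambda_{k-1}+E_-\le\lambda_k\le2\Lambda\lambda_*+E_+$. If $g_k=2$, then $\lambda_*\le\lambda_k\le\lambda_{k-1}$. So the $\lambda_k$ stay in a fixed compact subset of $(0,\infty)$, and after a bounded number of steps they remain at least $\lambda_*$.

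From then on, $g_k\le\Lambda_+\lambda_{k-1}/\lambda_k$. Telescoping shows that there are at most $C\Lambda_+^k$ nodes at depth $k$, where a midpoint is counted with its inner end. By (11), $N\le C\rho^{-K/\eta}$. By (12), $h$ vanishes except on the rings of depth $K$, and

$$\|h\|_\infty\le C\rho^K\le CN^{-\eta}.$$

**The nonlinear error.** All edge differences of $u$ have length in $[1/C,C]$, so $x=\Psi(u)$ is bounded. For $t>0$ below a constant, Taylor's theorem gives

$$\Psi(u+tv)=x+th+e,\qquad|e_a|\le Ct^2\rho^{2k}\ \text{ at depth }k .$$

Take $q=1/\tau$. Since $1/\eta<2q$, (11) gives $\Lambda_+\rho^{2q}<1$. Summing over the depths yields $\|e\|_{q,D}\le Ct^2$.

Put $x'=x+th$. Theorem 1, applied to the inputs $x'$ and $x'+e$, gives

$$\|T(x')-u-tv\|_\infty\le Ct^2 .$$

We have $T(x)=u$ and $\|v\|_\infty=1$. Fix a small $t$, independent of $K$. Then $t/2\le\|T(x')-T(x)\|_\infty\le2t$, and the edge differences of $T(x')$ also stay bounded above and away from zero. Passing to $X=D^{1/2}x$ and $X'=D^{1/2}x'$ changes row norms by factors in $[1,\sqrt6]$. Letting $K\to\infty$ completes the proof. ∎

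### D.4 Proof of Proposition 1

In a gain layer, the addition formulas give

$$\cos(\beta+\delta)e^{i\delta}-\cos(\beta-\delta)e^{-i\delta}=ie^{i\beta}\sin2\delta .$$

Hence the voltage drop from the outer to the inner end of a link is

$$\omega(\rho'e^{\pm2i\delta}-\rho)=\frac{\rho\sin2\delta}{\cos(\beta-\delta)}\,\omega e^{\pm i(\pi/2+\delta+\beta)}.$$

It makes the angle $2\beta\le\theta_p$ with the stated current. The two currents that enter an inner node sum to $2\zeta\sin(\beta-\delta)\omega=(P/n)\omega$. The two currents that leave an outer node are $\zeta\omega'e^{\pm i(\pi/2-\delta-\beta)}$. They sum to $2\zeta\sin(\beta+\delta)\omega'=(P'/n)\omega'$.

In a split layer, let the outer node of phase $\omega'=\omega e^{\pm i\delta}$ send the current $P'\omega'/(2n)$ inward. The voltage drop is

$$\omega'(\rho'-\rho e^{\mp i\delta})=\frac{\rho\sin\delta}{\sin\beta}\,\omega'e^{\pm i\beta},$$

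so the angle is $\beta$. The inner node receives $(P'/n)\cos\delta\cdot\omega=(P/n)\omega$. ∎

### D.5 Proof of Proposition 2

**The extension.** For $a\in\Gamma_m$, the *cross* of $a$ consists of its *center* $4a$ and the four neighbors of $4a$. An edge $ab$ of $\Gamma_m$ has the *midpoint* $2a+2b$. The midpoint has one neighbor in the cross of $a$, one in the cross of $b$, and two *side* neighbors. The crosses, midpoints and side neighbors are pairwise disjoint.

Let $\tilde v=v_a$ on the cross of $a$. Let $\tilde v=(v_a+v_b)/2$ at the midpoint of $ab$ and at its side neighbors. Let $\tilde v=0$ elsewhere. The norm bounds follow, with $11=5+4\cdot\frac32$.

Let $\tilde J$ carry the current $J_{ab}$ along the straight path from $4a$ to $4b$, and let it vanish on all other edges. Then $\operatorname{div}\tilde J=\operatorname{div}J$.

Call $ab$ *open* if $J_{ab}=0$, *shorted* if $J_{ab}\ne0$ and $v_a=v_b$, and *active* otherwise. Response pairs form a closed set. After slightly rotating the active currents, we may therefore assume that their angles with the voltage drops are smaller than $\theta_p$. For each active edge, Lemma 1(b) gives $z_{ab}\ne0$ with

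$$\tfrac12A(z_{ab})(v_a-v_b)=J_{ab}. \tag{13}$$

We construct outputs $u^t$ for small $t\ge0$, with $u^0=u$, together with admissible $\sigma^t$. Equation (2) then gives the inputs $x^t=u^t+\operatorname{div}\sigma^t/(4\kappa)$. The construction has a large real parameter $S$. It suffices to show that

$$\frac{u^t-u}{t}\to\tilde v,\qquad\frac{\operatorname{div}(\sigma^t-\sigma^0)}t\to\operatorname{div}\tilde J \tag{14}$$

as first $t\to0$ and then $S\to\infty$. Below, $\nabla w$ denotes the edge differences $w_y-w_{y'}$, and we use $A(-z)=A(z)$.

**Case $1\le p<2$.** Set $u=0$ on the crosses and at shorted midpoints, and $u=z_{ab}$ at active midpoints. Give all remaining nodes distinct values from $\{S,2S,3S,\dots\}$. Let $Z$ be the set of edges with $u=0$ at both ends. For large $S$, these are the only edges on which $\nabla u=0$. Moreover $\nabla\tilde v=0$ on $Z$.

If $p=1$, take $u^t=u+t\tilde v$, and take $\sigma^t=t\tilde J$ on $Z$. This lies in $\phi_1(0)$ for small $t$.

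If $1<p<2$, let $w$ minimize

$$\sum_Z\Big(\frac1p|\nabla w|^p-\langle\tilde J,\nabla w\rangle\Big).$$

A minimizer exists because the sum is coercive in the edge differences. By optimality, the restrictions of $\phi_p(\nabla w)$ and $\tilde J$ to $Z$ have the same divergence. Take $u^t=u+t\tilde v+t^{1/(p-1)}w$. The last term is $o(t)$, and $\sigma^t=t\phi_p(\nabla w)$ on $Z$.

In both cases the edges of $Z$ make exactly the required contribution to (14). On every other edge, $(\sigma^t-\sigma^0)/t\to A(\nabla u)\nabla\tilde v$. On the two path edges at an active midpoint, this limit equals $\tilde J$ by (13). Each remaining edge has $\tilde J=0$ and $|\nabla u|\ge S/2$, so the limit there is $O(S^{p-2})$ and tends to zero. This proves (14).

**Case $p>2$.** Now $\phi_p$ is continuously differentiable, with $A(0)=0$. Set $u=S$ at centers and shorted midpoints, $u=z_{ab}$ at active midpoints, and $u=0$ elsewhere. Let $Z$ be the set of edges that meet a center or a shorted midpoint. On $Z$ we have $\nabla\tilde v=0$ and $A(\nabla u)=S^{p-2}H$, where $H=\operatorname{diag}(p-1,1)$. Let $w$ minimize

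$$\sum_Z\Big(\frac12\langle H\nabla w,\nabla w\rangle-\langle\tilde J,\nabla w\rangle\Big),$$

which does not involve $S$, and take $u^t=u+t(\tilde v+S^{2-p}w)$.

On $Z$, the derivative of $\sigma^t$ at $t=0$ is $H\nabla w$. By optimality, it has the same divergence as the restriction of $\tilde J$ to $Z$. On the four edges at an active midpoint, the derivative is $A(z_{ab})(\nabla\tilde v+S^{2-p}\nabla w)$. This tends to $\tilde J$ as $S\to\infty$, by (13) on the path edges and because $\nabla\tilde v=0$ on the side edges. On all other edges the derivative and $\tilde J$ both vanish. This proves (14) and the proposition. ∎
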